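# A Fixed-Design Proof for Online Learning with LLM Experts from Limited Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei et al. (2026) route $T$ prompts with $d$ features among $K$ language models while observing rewards only $m$ times. Their full-information regret bound, $\tilde O(dT/\sqrt m)$, rests on a self-normalized martingale inequality. We give a short, self-contained proof with no martingale, confidence set or failure event. It applies to the same algorithm and gives the stronger bound $\tilde O(T\sqrt{d\log K/m})$ for every sequence of prompts. One further lemma, proved here, covers bandit feedback and prompts that react to the learner.

## 1 Introduction

A service with access to several *large language models (LLMs)* must decide which one answers each prompt. Learning this choice requires graded answers, and grading is costly.

Wei et al. (2026) model the task with $K$ *experts* whose mean rewards are linear in a $d$-dimensional embedding of the prompt. Over $T$ rounds, the learner may have $m$ past prompts graded. Their algorithm `LimFullFeed` periodically picks the prompt that most increases the determinant of its covariance matrix. Their Theorem 3.2 bounds its regret by $O(dTm^{-1/2}\log(TL))$.

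The only proof we know is theirs. It treats the graded prompts as adaptively chosen data and imports the confidence ellipsoids of Abbasi-Yadkori et al. (2011). We show that this machinery is unnecessary. Our contributions are these.

1. We prove the full-information theorem from the definition of sub-Gaussian noise and elementary inequalities (Section 3). The bound improves by a factor $\sqrt d$, up to logarithms.
2. We make the dependence on $K$ explicit. The original statement suppresses it, and we show that it cannot be removed.
3. With one additional lemma, the same calculation gives the bandit rate $\tilde O(dT\sqrt{K/m})$ (Section 4) and the original full-information rate against reactive prompts (Appendix A).

**Technical Novelty:** `LimFullFeed` uses rewards to choose experts but never to choose queries. For a given prompt sequence, its regression design is therefore deterministic, although the learner does not know it in advance. Each prediction error is a fixed affine function of independent noise variables, so the expected regret of each round can be bounded directly. The use of label-independent queries is familiar from selective sampling (Cesa-Bianchi et al., 2009). Our contribution is to apply it here, where it removes the one non-elementary ingredient of the original proof. We keep, and reprove, the determinant comparison of Wei et al.

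**Outline:** Section 2 gives the model. Sections 3 and 4 state the results for the two kinds of feedback, and Appendix A treats reactive prompts. Appendix B contains all proofs, with the whole proof of the main theorem in B.1. Appendix C discusses earlier work.

## 2 Problem Setting

**Notation:** We write $[n]=\{1,\dots,n\}$, $\|x\|$ for the Euclidean norm, and $\|x\|_A^2=x^\top Ax$. Given a budget $1\le m<T$, a regularizer $\lambda>0$ and a bound $L$ on the prompt norms, put

$$z=\lceil T/m\rceil\le \frac{2T}{m},\qquad \Gamma=d\log\Big(1+\frac{mL^2}{d\lambda}\Big).$$

In $O(\cdot)$ statements, $\lambda$ is a constant and $TL\ge2$, so that $\Gamma=O(d\log(TL))$. Our explicit bounds need neither convention.

**Problem Formulation:** The prompts $x_1,\dots,x_T\in\mathbb R^d$ form an arbitrary sequence, revealed one at a time. Random prompts independent of the noise are covered by conditioning on them. Expert $a\in[K]$ has an unknown parameter $\theta_a\in\mathbb R^d$, and its reward in round $t$ is

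$$r_{t,a}=\langle\theta_a,x_t\rangle+\eta_{t,a}.$$

The $\eta_{t,a}$ are independent and satisfy $\mathbb E e^{c\eta_{t,a}}\le e^{c^2/2}$ for all real $c$.

After seeing $x_t$, the learner selects an expert $a_t$. Let $a_t^\star$ maximize $\langle\theta_a,x_t\rangle$, and define

$$g_t=\langle\theta_{a_t^\star}-\theta_{a_t},x_t\rangle,\qquad \mathsf{Reg}(T)=\sum_{t=1}^T\mathbb E g_t .$$

**Limited Feedback:** Rewards stay hidden until queried. After acting in round $t$, the learner may query one round $s\le t$ that it has not queried before. It may do so at most $m$ times in total. A query returns $(r_{s,a})_{a\in[K]}$ under full information and only $r_{s,a_s}$ under bandit feedback.

## 3 Full-Information Feedback

### 3.1 Algorithm

We recall `LimFullFeed` from Wei et al. (2026). Let $S_t$ be the set of rounds queried by the end of round $t$, with $S_0=\emptyset$, and let

$$V_t=\lambda I_d+\sum_{s\in S_t}x_sx_s^\top,\qquad \widehat\theta_{t,a}=V_t^{-1}\sum_{s\in S_t}r_{s,a}x_s. \tag{1}$$

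> **`LimFullFeed`.** In round $t=1,\dots,T$:
>
> 1. Select $a_t=\arg\max_a\langle\widehat\theta_{t-1,a},x_t\rangle$.
> 2. If $\lfloor m(t-1)/T\rfloor<\lfloor mt/T\rfloor$, query the round $s\in[t]\setminus S_{t-1}$ that maximizes $\det(V_{t-1}+x_sx_s^\top)$.

Ties go to the smallest index.

### 3.2 Main Results

We work under the assumption of Wei et al.

**Assumption 3.1.** For all $a,b\in[K]$ and $t\in[T]$, we have $\|\theta_a\|\le1$, $\|x_t\|\le L$ and $\langle\theta_a-\theta_b,x_t\rangle\le1$.

**Theorem 3.2.** *Under Assumption 3.1, for all $K$, $d$, $m<T$ and $\lambda>0$, `LimFullFeed` satisfies*

$$\mathsf{Reg}(T)\le T\sqrt{\frac{2\Gamma\,(1+4\lambda+4\log K)}{m}}.$$

*Proof Sketch.* The widths $w_t=\|x_t\|_{V_{t-1}^{-1}}$ are deterministic. The usual bound on the expected maximum of $K$ sub-Gaussian variables therefore gives $\mathbb E g_t\le2w_t\sqrt{\lambda+\log K}$. The next query multiplies the determinant by at least $1+w_t^2$, because it could have chosen $x_t$. Hence $\sum_t\log(1+w_t^2)\le z\Gamma$, and Cauchy–Schwarz finishes the argument. The full proof is in Appendix B.1. ∎

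The bound is $O\big(T\sqrt{d\log(2K)\log(TL)/m}\big)$. It implies the original $O(dTm^{-1/2}\log(TL))$ for every fixed $K$, and uniformly whenever $\log K=O(d\log(TL))$.

A restriction on $K$ is also implicit in the original proof, which needs $K$ confidence sets of level $1-T^{-3}$ to hold together. The next result, proved in Appendix B.4, shows that no proof can avoid such a restriction.

**Theorem 3.3.** *Let $K\ge2$, $\lambda>0$ and $L=\sqrt d$. Suppose that $d$ divides $m$ and $m$ divides $T$. There is an instance with standard Gaussian noise, satisfying Assumption 3.1, on which `LimFullFeed` has*

$$\mathsf{Reg}(T)\ge\frac T7\min\Big\{1,\sqrt{\frac{d\log K}{2m}}\Big\}.$$

**Discussion:** For $d=1$ and $K\ge e^{2m}$ the regret is linear, so the original bound cannot hold uniformly over all $K$. For constant $\lambda$ and $d\log K\le m$, the two theorems match on these instances up to a factor $O(\sqrt{\log(TL)})$.

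Wei et al. remark that a factor $\sqrt d$ could be saved if the prompts were known beforehand. Theorem 3.2 saves it without that knowledge. It is enough that the prompts do not depend on the noise.

## 4 Bandit Setting

Under bandit feedback, past rewards affect which prompts each expert serves. The design is then random, and one more lemma is needed.

### 4.1 Algorithm

The algorithm `LimBanFeed` of Wei et al. keeps a separate set $S_{t,a}$ of queried rounds for each expert. It defines $V_{t,a}$ and $\widehat\theta_{t,a}$ from $S_{t,a}$ as in (1), and takes a parameter $\beta>0$.

> **`LimBanFeed`.** In round $t=1,\dots,T$:
>
> 1. Select $a_t=\arg\max_a U_{t,a}$, where $U_{t,a}=\langle\widehat\theta_{t-1,a},x_t\rangle+\beta\|x_t\|_{V_{t-1,a}^{-1}}$.
> 2. If the number of uses of $a_t$ is now a multiple of $z$, consider the unqueried rounds $s\le t$ with $a_s=a_t$. Query the one that maximizes $\det(V_{t-1,a_t}+x_sx_s^\top)$.

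It makes at most $T/z\le m$ queries.

### 4.2 Main Results

**Theorem 4.1.** *Suppose Assumption 3.1 holds, $\lambda>0$ and $\beta^2\ge\lambda+\Gamma+2\log m$. Then `LimBanFeed` satisfies*

$$\mathsf{Reg}(T)\le T\sqrt{\frac Km}\,\Big(2+\sqrt{2\Gamma(1+4\beta^2)}\Big).$$

*This also holds for the reactive prompts of Appendix A.*

*Proof Sketch.* A Gaussian integral bounds an exponential moment of each estimation error. By Markov's inequality, all confidence intervals in a given round are valid except with probability $K/m$. We then apply the determinant comparison to each expert separately. The full proof is in Appendix B.3. ∎

Wei et al. give two values of $\beta$.

- Their proof uses $\sqrt\lambda+\sqrt{6\log T+\Gamma}$. This meets our condition for every $\lambda>0$.
- Their statement has $\sqrt\lambda+\sqrt{6\log T+d\log(1+TL^2/d)}$. This meets it when $\lambda\ge(m/T)T^{-4/d}$, since then $\Gamma\le4\log T+d\log(1+TL^2/d)$. That range includes all $\lambda\ge m/T$, which is exactly where the stated value is at least the one in their proof.

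For either value, $\Gamma(1+4\beta^2)=O(d^2\log^2(TL)+\Gamma\log T)$. The last term is absorbed by the first, because $\log T\le4\log(TL)$ if $L\ge T^{-3/4}$, and $\Gamma\le T^{-1/2}/\lambda$ otherwise. We recover their rate $O(dTK^{1/2}m^{-1/2}\log(TL))$.

## 5 Conclusions

The queries of `LimFullFeed` ignore the rewards, so its analysis is a fixed-design regression problem. This observation removes martingale concentration from the proof and reduces the dependence on dimension from $d$ to $\sqrt d$.

## Limitations

The martingale-free proof and the improved rate concern full information with prompts that do not depend on the noise. Theorems 4.1 and A.1 use a fixed-time form of the known method of mixtures, so there we shorten the standard argument without replacing it. We make no claim for the second value of $\beta$ above when $\lambda<(m/T)T^{-4/d}$. Theorem 3.3 concerns one algorithm and is not a minimax bound.

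# Appendix

## A Full-Information Feedback with Reactive Prompts

Call the prompts *reactive* if $x_t$ may depend on the actions, queries and revealed rewards of earlier rounds. Wei et al. do not specify such a model, but their method accommodates it. We show that their rate still follows from our calculation.

**Theorem A.1.** *Under Assumption 3.1, with reactive prompts and any rule for breaking ties, `LimFullFeed` satisfies*

$$\mathsf{Reg}(T)\le T\sqrt{\frac{2\Gamma\,(1+4\lambda+4\Gamma+8\log K)}{m}}.$$

This is $O(dTm^{-1/2}\log(TL))$ whenever $\log K=O(d\log(TL))$.

## B Detailed Proofs

### B.1 Proof of Theorem 3.2

The query rule involves only the prompts. Hence $S_t$, $V_t$ and $w_t=\|x_t\|_{V_{t-1}^{-1}}$ are deterministic, as is $a_t^\star$.

*One round.* Fix $t$, and write $S=S_{t-1}$, $V=V_{t-1}$ and $h_a=\widehat\theta_{t-1,a}-\theta_a$. By (1),

$$Vh_a=\sum_{s\in S}\eta_{s,a}x_s-\lambda\theta_a. \tag{2}$$

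Thus $h_1,\dots,h_K$ are independent. For fixed $u\in\mathbb R^d$, the noise assumption and $|\langle u,\theta_a\rangle|\le(\|u\|^2+1)/2$ give

$$\mathbb E e^{\langle u,Vh_a\rangle}\le\exp\Big(\frac12\sum_{s\in S}\langle u,x_s\rangle^2+\frac\lambda2\|u\|^2+\frac\lambda2\Big)=e^{(\|u\|_V^2+\lambda)/2}. \tag{3}$$

The greedy choice of $a_t$ gives $g_t\le\langle h_{a_t}-h_{a_t^\star},x_t\rangle$. For $c>0$, Jensen's inequality then yields

$$e^{c\,\mathbb E g_t}\le\sum_{a=1}^K\mathbb E e^{c\langle h_a-h_{a_t^\star},x_t\rangle}\le Ke^{c^2w_t^2+\lambda}.$$

In the last step, the term $a=a_t^\star$ equals $1$. Every other term factors by independence, and (3) applies with $u=\pm cV^{-1}x_t$. Taking logarithms and optimizing over $c$, we obtain

$$(\mathbb E g_t)^2\le4(\lambda+\log K)\,w_t^2. \tag{4}$$

*The widths.* Queries occur in rounds $\lceil jT/m\rceil$ for $j\in[m]$. They cut $[T]$ into blocks of at most $z$ rounds, each ending with a query. Suppose the query ending a block changes the matrix from $V$ to $V'$. Every round $t$ of that block has $V_{t-1}=V$ and is a candidate for this query, so

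$$1+w_t^2=\frac{\det(V+x_tx_t^\top)}{\det V}\le\frac{\det V'}{\det V}.$$

The AM–GM inequality for eigenvalues gives $\det V_T\le(\operatorname{tr}V_T/d)^d\le\lambda^de^\Gamma$. Taking logarithms and summing over rounds, we get

$$\sum_{t=1}^T\log(1+w_t^2)\le z\log\frac{\det V_T}{\det V_0}\le z\Gamma. \tag{5}$$

*The sum.* If $0\le g\le1$ and $g^2\le Cw^2$, then $g^2(1+w^2)\le(C+1)w^2$, and hence

$$g^2\le(1+C)\frac{w^2}{1+w^2}\le(1+C)\log(1+w^2). \tag{6}$$

By (4) and Assumption 3.1, this applies to $g=\mathbb E g_t$ with $C=4(\lambda+\log K)$. Cauchy–Schwarz and (5) give

$$\mathsf{Reg}(T)^2\le T\sum_{t=1}^T(\mathbb E g_t)^2\le T(1+4\lambda+4\log K)\,z\Gamma.$$

Since $z\le2T/m$, the theorem follows. ∎

### B.2 Proof of Theorem A.1

Relations (2), (5) and (6) hold on every sample path, even when the design is random. Only (4) needs a substitute. The following lemma supplies it for both algorithms, with $V_{t,a}=V_t$ and $S_{t,a}=S_t$ under full information.

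**Lemma B.1.** *For either algorithm, with possibly reactive prompts, and for all $t\ge0$ and $a\in[K]$,*

$$\mathbb E\exp\Big(\tfrac12\|\widehat\theta_{t,a}-\theta_a\|_{V_{t,a}}^2\Big)\le e^{(\lambda+\Gamma)/2}.$$

*Proof.* Write $S=S_{t,a}$, $V=V_{t,a}$ and $h=\widehat\theta_{t,a}-\theta_a$. Fix $u\in\mathbb R^d$, and build the product

$$M=\prod_{s\in S}\exp\Big(\eta_{s,a}\langle u,x_s\rangle-\tfrac12\langle u,x_s\rangle^2\Big)$$

one query at a time. The history before a query depends on the noise only through entries already revealed. Given that history, the chosen index $s$ and the prompt $x_s$ are known, while the unrevealed $\eta_{s,a}$ keeps its original law. Each new factor therefore has conditional mean at most $1$, and so $\mathbb EM\le1$. By (2), this says

$$\mathbb E\exp\Big(\langle u,Vh\rangle-\tfrac12\|u\|_V^2\Big)\le\exp\Big(-\lambda\langle u,\theta_a\rangle-\tfrac\lambda2\|u\|^2\Big).$$

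Integrate both sides over $u\in\mathbb R^d$, using Tonelli's theorem and completing the squares. After cancelling $(2\pi)^{d/2}$,

$$\mathbb E\Big[(\det V)^{-1/2}e^{\|h\|_V^2/2}\Big]\le\lambda^{-d/2}e^{\lambda\|\theta_a\|^2/2}.$$

Since $|S|\le m$, we have $\det V\le\lambda^de^\Gamma$ as before. Together with $\|\theta_a\|\le1$, this proves the lemma. ∎

*Proof of Theorem A.1.* Let $Z_t=\max_a\|\widehat\theta_{t-1,a}-\theta_a\|_{V_{t-1}}$. Lemma B.1 gives $\mathbb E e^{Z_t^2/2}\le Ke^{(\lambda+\Gamma)/2}$, so Jensen's inequality yields

$$\mathbb EZ_t^2\le\lambda+\Gamma+2\log K.$$

The greedy choice gives $g_t\le2Z_tw_t$. By (6), $g_t^2\le(1+4Z_t^2)\log(1+w_t^2)$. Cauchy–Schwarz and (5) now give

$$\mathsf{Reg}(T)^2\le\mathbb E\Big[\sum_t(1+4Z_t^2)\Big]\,\mathbb E\Big[\sum_t\log(1+w_t^2)\Big]\le T(1+4\lambda+4\Gamma+8\log K)\,z\Gamma .$$

The theorem follows from $z\le 2T/m$. ∎

### B.3 Proof of Theorem 4.1

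Since $\mathsf{Reg}(T)\le T$, we may assume $K\le m$. Call round $t$ *bad* if $\|\widehat\theta_{t-1,a}-\theta_a\|_{V_{t-1,a}}>\beta$ for some $a$. By Lemma B.1 and Markov's inequality, each round is bad with probability at most

$$Ke^{(\lambda+\Gamma-\beta^2)/2}\le K/m.$$

Split the rounds served by each expert into consecutive blocks of $z$ uses. This leaves at most $z-1\le T/m$ rounds over per expert. Bad and leftover rounds together contribute at most $2KT/m\le2T\sqrt{K/m}$ to the expected regret.

Put $w_t=\|x_t\|_{V_{t-1,a_t}^{-1}}$. In a round that is not bad,

$$\langle\theta_{a_t^\star},x_t\rangle\le U_{t,a_t^\star}\le U_{t,a_t}\le\langle\theta_{a_t},x_t\rangle+2\beta w_t .$$

Thus $g_t\le2\beta w_t$, and (6) gives $g_t^2\le(1+4\beta^2)\log(1+w_t^2)$.

Every complete block ends with a query for which all its rounds are candidates. The derivation of (5) therefore applies to each expert, and the sum of $\log(1+w_t^2)$ over all complete blocks is at most $Kz\Gamma$. By Cauchy–Schwarz, the rounds that are neither bad nor left over contribute at most

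$$\sqrt{T(1+4\beta^2)Kz\Gamma}\le T\sqrt{K/m}\,\sqrt{2\Gamma(1+4\beta^2)}.$$

Adding the two contributions proves the theorem. ∎

### B.4 Proof of Theorem 3.3

Put $n=m/d$ and $\Delta=\min\{1,\sqrt{\log K/(2n)}\}$. Divide the horizon into $d$ equal phases. Throughout phase $i$, let $x_t$ be $\sqrt d$ times the $i$th standard basis vector.

Under the law $\mathbb P_0$, all parameters are zero. Under $\mathbb P_b$, for $b\in[K]$, we have $\theta_b=\Delta d^{-1/2}(1,\dots,1)$ and all other parameters are zero. Expert $b$ then has mean reward $\Delta$ in every round, and Assumption 3.1 holds.

Each phase contains $n$ query times. The matrices $V_t$ are diagonal, and the query rule picks the least queried available direction. By induction, all $n$ queries in a phase go to prompts of that phase. Hence $a_t$ is a function of the $j\le n$ reward vectors revealed so far in the current phase.

The likelihood ratio $\Lambda=d\mathbb P_b/d\mathbb P_0$ of these vectors satisfies $\mathbb E_0\Lambda^2=e^{j\Delta^2}\le\sqrt K$. Two applications of Cauchy–Schwarz give

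$$\frac1K\sum_{b=1}^K\mathbb P_b(a_t=b)\le\frac{K^{1/4}}K\sum_{b=1}^K\sqrt{\mathbb P_0(a_t=b)}\le K^{-1/4}.$$

The regret averaged over $b$ is therefore at least $(1-2^{-1/4})T\Delta\ge T\Delta/7$, and some $b$ has at least this regret. ∎

## C Related Work

The model, both algorithms and the original upper bounds are due to Wei et al. (2026). So is the observation behind (5), that a look-back query dominates every prompt of its block. Telescoping log-determinants is standard in linear bandits (Dani et al., 2008; Abbasi-Yadkori et al., 2011).

The closest precedent for our main step is the BBQ selective sampler of Cesa-Bianchi et al. (2009). Its queries ignore the labels, which permits a bias and variance analysis of ridge regression on arbitrary instance sequences. Chen et al. (2020) study a related rule for online regression under a label budget, and Zanette et al. (2021) use reward-independent data collection for stochastic contexts. Auer (2002) and Chu et al. (2011) save a factor $\sqrt d$ in linear bandits by building layered algorithms that create the required independence. `LimFullFeed` has that independence without modification.

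The exponential bound on an expected maximum used for (4) is a textbook device (Boucheron et al., 2013), and the second-moment change of measure in B.4 is also standard. Lemma B.1 is a fixed-time form of the method of mixtures (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011). Khamaru et al. (2021) show that adaptive designs can impose a dimension-dependent loss even when estimating a single direction, which explains why we treat random designs separately.

For adversarial rewards without contexts, Cesa-Bianchi et al. (2005) established the label-efficient rate $T\sqrt{\log K/m}$. Theorem 3.2 has the same form, with the additional factor $\sqrt\Gamma$ accounting for the prompts.
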